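# A Short Lyapunov Proof of Closed-Loop Stability for Koopman-Based Control of Semilinear Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the closed-loop stability theorem of Deutscher and Enderes for the Koopman-based boundary control of one-dimensional semilinear parabolic systems. Two linear examples show that the theorem is false as printed, because its conditions on the model error are too weak. A corrected version is proved by adding two differential inequalities. It keeps the original Lipschitz assumptions, replaces the stability margin by a Riccati inequality, and requires the error in the lifted drift to be small relative to the state. Local exponential stability in $L_2$ then holds at the prescribed rate, provided that the residual modes decay faster. Under the original Lipschitz assumptions alone, stability at such a rate is shown to be equivalent to the decay of the lifted state.

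## I. Introduction

*1) Background and Motivation:* In [3], an unknown semilinear parabolic system is stabilized by feedback linearization of a bilinear model for finitely many Koopman eigenfunctionals. The main result [3, Th. 4] asserts that the controller locally stabilizes the PDE despite model errors. Its proof applies the variation of constants formula to infinitely many modes and sums the results using eigenvalue asymptotics. It also needs Gronwall's lemma twice and an escape-time estimate that costs part of the decay rate. No other proof is known to the author.

For controllers that are linear in finitely many modes, a standard alternative is a Lyapunov function composed of a finite-dimensional quadratic form and an energy of the PDE (see [1], [7], [10]). Gain-based analyses of boundary controlled semilinear equations can be found in [6], [9]. In particular, [9] separates the residual modes by means of an $L_2$-gain. Linearized stability in $L_2$ is obtained in [4] by measuring the nonlinearity in a weaker norm. That result requires differentiability at the equilibrium, whereas only Lipschitz continuity of the lifting is used here.

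*2) Contribution:* The statement [3, Th. 4] cannot be proved literally, since there are unstable closed loops satisfying all of its hypotheses. This paper corrects the conditions on the model error and gives a short proof of the resulting Theorem 1. The system class, the controller and the Lipschitz assumptions are those of [3], and no part of the decay rate is lost. The new conditions are a Riccati inequality and a small linear bound on the drift error. For a normal target matrix, the former amounts to replacing $L_1^2$ by $L_1$ in the margin of [3]. The latter is weaker than the vanishing drift error that the proof in [3] tacitly uses.

The simplification comes from estimating the boundary input and the nonlinearity together against the maximum norm of the residual state. Diffusion dominates this norm, so a single energy inequality describes all residual modes. Adding a finite-dimensional inequality to it gives a Lyapunov function. No solution formula, infinite series, eigenvalue asymptotics or integral inequality is needed. The form of the Lyapunov function, the weaker norm for the nonlinearity and the Riccati inequality (see [5], [8]) are known tools, and the contribution lies in combining them for this closed loop.

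Theorem 2 adds a necessary and sufficient criterion that needs neither new condition. It therefore covers every closed loop for which the hypotheses and the conclusion of [3, Th. 4] hold.

*3) Organization:* Sec. II recalls the setting and the statement in question. The residual state is estimated in Sec. III, and stability is proved in Sec. IV. The counterexamples are given in Sec. V.

## II. Problem Formulation

*1) Semilinear Parabolic System:* The plant is

$$
\dot x=\rho x''+a(z)x+f(z,x),\qquad x'(0,t)=0,\qquad x'(1,t)=u(t) \tag{1}
$$

with the real state $x(z,t)$, $z\in[0,1]$, $\rho>0$ and $a\in C[0,1]$. The function $f$ is continuous in $z$ and analytic in $x$, with $f(z,0)=\partial_xf(z,0)=0$. The norms of $L_2(0,1)$, $L_1(0,1)$ and $L_\infty(0,1)$ are denoted by $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and $s(A)$ is the largest real part of an eigenvalue of a matrix $A$. A radius $r>0$ is fixed throughout.

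**Assumption 1 (Nonlinearity).** The map $x\mapsto f(\cdot,x)$ is Lipschitz in $L_2$ on the ball $\|x\|\le r$, with a constant $C=C(r)$.

Let $\lambda_1>\lambda_2>\dots$ be the Neumann eigenvalues of $h\mapsto\rho h''+ah$, with orthonormal eigenfunctions $\phi_i$. The *residual state* is

$$
y=x-\sum_{i=1}^n x_i\phi_i,\qquad x_i=\langle x,\phi_i\rangle .
$$

With $q(h,v)=\int_0^1(\rho h'v'-ahv)\,\mathrm dz$, an integration by parts turns (1) into

$$
\langle\dot x,v\rangle+q(x,v)=\rho u\,v(1)+\langle f(\cdot,x),v\rangle,\qquad v\in H^1(0,1). \tag{2}
$$

Solutions are understood in this sense, which includes classical solutions. Differential inequalities hold for almost all $t$.

*2) Closed-Loop System:* Let $w=\boldsymbol\varphi_n[x]\in\mathbb R^n$ collect $n$ exact or approximate eigenfunctionals, with $\boldsymbol\varphi_n[0]=0$. The controller of [3] is

$$
u=\alpha(w)-k^\top\tilde w,\qquad \tilde w=\Phi(w). \tag{3}
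$$

Here, $\alpha$ and the local diffeomorphism $\Phi$ are analytic and vanish at the origin, and $\partial_w\alpha(0)=0$. The *drift error* $e_x$ and the *input error* $e_u$ enter the lifted dynamics as

$$
\dot w=\Lambda_nw+e_x[x]+(b+Nw+e_u[x])u. \tag{4}
$$

The map $\Phi$ is designed such that $\dot{\tilde w}=\tilde A\tilde w$ in the absence of errors. In general, one obtains

$$
\begin{aligned}
\dot{\tilde w}&=\tilde A\tilde w+e(\tilde w,x),\\
e(h,x)&=\partial_w\Phi(\Phi^{-1}(h))\big(e_x[x]+e_u[x](\alpha(\Phi^{-1}(h))-k^\top h)\big).
\end{aligned} \tag{5}
$$

In particular, $e(0,x)=\partial_w\Phi(0)e_x[x]$. The Lipschitz hypotheses of [3, Th. 4] are the following.

**Assumption 2 (Lipschitz conditions).**

1. $|e(h_1,x)-e(h_2,x)|\le L_1|h_1-h_2|$ for $|h_1|,|h_2|,\|x\|\le r$.
2. The pair $(\tilde w,y)$ forms local coordinates at the origin, and the inverse map $(\tilde w,y)\mapsto(x_1,\dots,x_n)$ has a Lipschitz constant $L_2$.
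3. $\boldsymbol\varphi_n$ is Lipschitz in $L_2$ near the origin.

As in the proof in [3], equation (5) and item 1 are understood to hold along the closed-loop solutions near the origin. Put $\ell=(1+L_2^2)^{1/2}$. Items 2 and 3, together with $u=\alpha(\Phi^{-1}(\tilde w))-k^\top\tilde w$, give constants $L_3$, $L_u$ such that

$$
\|x\|^2\le\ell^2\big(|\tilde w|^2+\|y\|^2\big),\qquad |\tilde w|\le L_3\|x\|,\qquad \rho|u|\le L_u|\tilde w| \tag{6}
$$

for small $\|x\|$.

*Remark 1:* Existence of closed-loop solutions is taken for granted in [3]. It follows from Lions' theorem for linear equations (see [2, Ch. XVIII]). If the right-hand side of (2) is a given $F\in L_2(0,T;(H^1)')$, $T\le1$, then each $x(0)\in L_2$ yields a unique solution $x\in L_2(0,T;H^1)$ with $\dot x\in L_2(0,T;(H^1)')$, and $\sup_t\|x(t)\|\le c_0(\|x(0)\|+\|F\|_{L_2(0,T;(H^1)')})$. Functions in this class are continuous in $L_2$ and satisfy $\mathrm d_t\|x\|^2=2\langle\dot x,x\rangle$.

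In the closed loop, $F$ is a Lipschitz function of $x\in L_2$ near the origin. The Picard map on a small ball of $C([0,T];L_2)$ therefore has a Lipschitz constant $O(\sqrt T)$. Hence, solutions exist uniquely and can be continued as long as they remain small. ◁

*3) Stability Problem:* The origin is called *locally stable with rate* $\gamma<0$ if there are $M\ge1$ and $0<c<1$ such that $\|x(0)\|\le cr$ implies

$$
\|x(t)\|\le M\mathrm e^{\gamma t}\|x(0)\| \tag{7}
$$

for all $t\ge0$. Writing $\gamma$ for $\alpha_{\rm cl}$, [3, Th. 4] asserts local exponential stability under Assumptions 1 and 2 and

$$
\lambda_{n+1}<\gamma<0,\qquad s(\tilde A)+L_1^2<\gamma. \tag{8}
$$

Up to a sign misprint, the rate claimed there lies in $(\gamma,0)$. Sec. V shows that these hypotheses are insufficient. The problem is to correct the conditions on $e$ and to verify (7).

## III. Residual Dynamics

The first lemma shows that the nonlinearity is of higher order when measured in $L_1(0,1)$.

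**Lemma 1 (Nonlinearity).** Under Assumption 1, $\|f(\cdot,x)\|_1=o(\|x\|)$ as $\|x\|\to0$.

*Proof:* Apply Assumption 1 to $0$ and to the function equal to $\xi$ on a short interval and zero elsewhere. Shrinking the interval to a point $z$ gives $|f(z,\xi)|\le C|\xi|$ for all $\xi\in\mathbb R$. Thus, $f(z,\xi)=g(z,\xi)\xi$ with $|g|\le C$ and $g(z,\xi)\to g(z,0)=0$ as $\xi\to0$. Every null sequence in $L_2$ has a subsequence converging to zero almost everywhere, so dominated convergence yields $\|g(\cdot,x)\|\to0$ as $\|x\|\to0$. Finally, $\|f(\cdot,x)\|_1\le\|g(\cdot,x)\|\,\|x\|$. ∎

*Remark 2:* The proof in [3] makes $C(r)$ small by decreasing $r$. The bound $|f(z,\xi)|\le C(r)|\xi|$ shows that $C(r)\to0$ forces $f=0$ (cf. [4]). Lemma 1 replaces this step. ◁

The next lemma is the only PDE estimate required.

**Lemma 2 (Residual energy).** Let Assumptions 1 and 2 hold and let $\gamma>\lambda_{n+1}$. There is an $m>0$, depending only on $\rho$, $a$, $n$ and $\gamma$, such that

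$$
\mathrm d_t\|y\|^2\le(2\gamma-m)\|y\|^2+K|\tilde w|^2,\qquad K=m+L_u^2/m, \tag{9}
$$

whenever $\|x\|$ is sufficiently small.

*Proof:* Put $J=q(y,y)+\gamma\|y\|^2$. Since $y\perp\phi_1,\dots,\phi_n$, Rayleigh's inequality $q(y,y)\ge-\lambda_{n+1}\|y\|^2$ holds. This and the definition of $q$ give

$$
(\gamma-\lambda_{n+1})\|y\|^2\le J,\qquad \rho\|y'\|^2\le J+\|a-\gamma\|_\infty\|y\|^2 .
$$

In view of $\|y\|_\infty\le\|y\|+\|y'\|$, there is thus an $m>0$ with $J\ge2m\|y\|_\infty^2$.

Now take $v=y$ in (2). Orthogonality gives $2\langle\dot x,y\rangle=\mathrm d_t\|y\|^2$ and $q(x,y)=q(y,y)$. Young's inequality and $\|y\|\le\|y\|_\infty$ then lead to

$$
\begin{aligned}
\mathrm d_t\|y\|^2-2\gamma\|y\|^2
&\le-4m\|y\|_\infty^2+2\big(\rho|u|+\|f(\cdot,x)\|_1\big)\|y\|_\infty\\
&\le-2m\|y\|^2+\big(\rho^2u^2+\|f(\cdot,x)\|_1^2\big)/m .
\end{aligned}
$$

For small $\|x\|$, Lemma 1 and (6) give $\|f(\cdot,x)\|_1^2\le m^2(|\tilde w|^2+\|y\|^2)$ and $\rho^2u^2\le L_u^2|\tilde w|^2$. This proves (9). ∎

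## IV. Closed-Loop Stability

The following theorem is the corrected form of [3, Th. 4].

**Theorem 1 (Closed-loop stability).** Let Assumptions 1 and 2 hold and let $\lambda_{n+1}<\gamma<0$. Assume that

$$
(\tilde A-\gamma I)^\top P+P(\tilde A-\gamma I)+P^2+L_1^2I\preceq-\mu I \tag{10}
$$

for some $P=P^\top\succ0$ and $\mu>0$. With $m$, $K$ from Lemma 2 and $\delta=\mu/(K+m)$, assume further that

$$
|e(0,x)|\le L_0\|x\|,\qquad L_0=\frac{\delta m}{2\ell|P|}, \tag{11}
$$

for small $\|x\|$. Then, the origin of (1), (3) is locally stable with rate $\gamma$.

*Proof:* Choose $r_0\le r$ so small that Assumption 2, Remark 1, (6), (9) and (11) apply for $\|x\|\le r_0$. In this ball, $|e(\tilde w,x)|\le L_1|\tilde w|+L_0\|x\|$. Young's inequality and (6) therefore give

$$
2\tilde w^\top Pe(\tilde w,x)\le|P\tilde w|^2+L_1^2|\tilde w|^2+\delta m\big(|\tilde w|^2+\|y\|^2\big).
$$

By (5), (10) and $\mu-\delta m=\delta K$, it follows that

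$$
\mathrm d_t(\tilde w^\top P\tilde w)\le2\gamma\,\tilde w^\top P\tilde w-\delta K|\tilde w|^2+\delta m\|y\|^2 .
$$

Adding $\delta$ times (9) cancels the last two terms, so that

$$
\dot V\le2\gamma V\qquad\text{for}\qquad V=\tilde w^\top P\tilde w+\delta\|y\|^2 .
$$

By (6) and $\|y\|\le\|x\|$, there are constants $0<c_1\le c_2$ with $c_1\|x\|^2\le V\le c_2\|x\|^2$. Hence, (7) holds with $M=\sqrt{c_2/c_1}$ as long as $x$ stays in the ball. If $\|x(0)\|\le r_0/(2M)$, this bound is at most $r_0/2$. The solution thus never reaches the boundary of the ball, and (7) holds for all $t\ge0$. ∎

This completes the stability proof. The remaining results relate it to the printed condition (8).

**Corollary 1 (Spectral conditions).** Let Assumptions 1 and 2 hold, let $\lambda_{n+1}<\gamma<0$, and let $e_x[x]=o(\|x\|)$, as is the case for exact eigenfunctionals and eigenvalues. Each of the following conditions implies local stability with rate $\gamma$:

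1. $\tilde A$ has an eigenvector matrix with condition number $\kappa<\infty$, and $s(\tilde A)+\kappa L_1<\gamma$.
2. $s(\tilde A)<\gamma$ and $L_1|Q|<1$, where $(\tilde A-\gamma I)^\top Q+Q(\tilde A-\gamma I)=-2I$.

*Proof:* Since $e(0,x)=o(\|x\|)$, only (10) has to be checked. In case 1, let $T\tilde AT^{-1}$ be diagonal with $|T|=1$ and $|T^{-1}|=\kappa$. Then, $S=\operatorname{Re}(T^*T)$ satisfies $\kappa^{-2}I\preceq S\preceq I$ and $\tilde A^\top S+S\tilde A\preceq2s(\tilde A)S$. For $d=\gamma-s(\tilde A)$ and $P=dS$, the left-hand side of (10) is at most

$$
-2d^2S+d^2S^2+L_1^2I\preceq(L_1^2-d^2/\kappa^2)I\prec0 .
$$

In case 2, $Q\succ0$, and $P=Q/|Q|^2$ gives the upper bound $(L_1^2-|Q|^{-2})I\prec0$. ∎

*Remark 3:* For normal $\tilde A$, such as the diagonal matrix in [3, Th. 3], one has $\kappa=1$. Case 1 is then (8) with $L_1$ in place of $L_1^2$. For $e_x[x]=o(\|x\|)$, the corollary also validates (8) itself if $L_1\ge\kappa$, or if $L_1\to0$ as $r\to0$.

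In general, (10) is solvable exactly when $s(\tilde A+E)<\gamma$ for all complex matrices $E$ with $|E|\le L_1$ (see [5], [8]). This equivalence is not used in the proofs. ◁

The proof in [3] first asserts that $\tilde w$ decays with rate $\gamma$ and then deduces the decay of $x$. The first step fails in the examples below. The next theorem shows that the deduction is valid without (10) and (11). It also gives a spectral criterion when the errors have a first-order expansion.

**Theorem 2 (Reduction to the lifted state).** Let Assumptions 1 and 2 hold and let $\lambda_{n+1}<\gamma<0$.

1. The origin is locally stable with rate $\gamma$ if and only if there are $M_0,r_1>0$ such that $|\tilde w(t)|\le M_0\mathrm e^{\gamma t}\|x(0)\|$ whenever $\|x\|\le r_1$ on $[0,t]$.
2. Assume that $e_x[x]=o(\|x\|)$ and $e_u[x]\to e_u[0]$ as $\|x\|\to0$, and put $A_*=\tilde A-\partial_w\Phi(0)e_u[0]k^\top$. For local stability with rate $\gamma$, the condition $s(A_*)<\gamma$ is sufficient and $s(A_*)\le\gamma$ is necessary.

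*Proof:* In item 1, necessity follows from $|\tilde w|\le L_3\|x\|$. Conversely, (9) shows that $Y=\mathrm e^{-2\gamma t}\|y\|^2$ satisfies $\dot Y\le-mY+KM_0^2\|x(0)\|^2$ as long as $x$ stays in a small ball. Hence, $Y\le(1+KM_0^2/m)\|x(0)\|^2$, and (6) gives (7) on this time interval. It extends to all $t\ge0$ as in Theorem 1.

In item 2, (5) and (6) yield $\dot{\tilde w}=A_*\tilde w+o(\|x\|)$. If $s(A_*)<\gamma$, the proof of Theorem 1 applies with $A_*$ in place of $\tilde A$, with $L_1=0$, and with $P$ from case 2 of Corollary 1.

Conversely, assume (7) and let $v\in\mathbb R^n$. For small $\varepsilon>0$, start from $\tilde w(0)=\varepsilon v$ and $y(0)=0$. Then, $\|x(t)\|\le M\ell\varepsilon\mathrm e^{\gamma t}|v|$, so the remainder in the equation for $\tilde w$ is $o(\varepsilon)$ uniformly in $t$. Consequently, $\tilde w(t)/\varepsilon\to\mathrm e^{A_*t}v$ for each $t$ as $\varepsilon\to0$. This gives $|\mathrm e^{A_*t}v|\le L_3M\ell\,\mathrm e^{\gamma t}|v|$ and thus $s(A_*)\le\gamma$. ∎

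*Remark 4:* Assumption 1 enters only through the conclusion of Lemma 1 and through Remark 1, where local Lipschitz continuity from $L_2(0,1)$ into $L_1(0,1)$ suffices. Both properties hold for $f=x^2/2$ by the Cauchy–Schwarz inequality. Hence, the results also apply to the plant in [3, Sec. VI], which violates Assumption 1. The hypotheses on the lifting and on the errors have to be checked separately. ◁

## V. Examples

Consider (1) with $\rho=1$, $a=1$ and $f=0$. Then, $\lambda_1=1$, $\lambda_2=1-\pi^2$, $\phi_1=1$ and $\phi_2=\sqrt2\cos(\pi z)$, so that (2) gives

$$
\dot x_1=x_1+u,\qquad \dot x_2=(1-\pi^2)x_2-\sqrt2\,u. \tag{12}
$$

Choose $n=1$, $\Lambda_1=1$, $N=0$ and $\alpha=0$. The linearizing transformation is $\Phi(w)=w$, with $\tilde A=1-bk$. In both examples $b,k\ne0$ and $\tilde A<0$, so the controllability, observability and non-resonance conditions of [3] hold. Assumptions 1 and 2 hold as well, because all maps involved are linear and bounded.

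*1) Insufficient Stability Margin:* Take the exact eigenfunctional $w=x_1$, the inexact input coefficient $b=1.5$ and the gain $k=0.9$. Then, $e_x=0$, $e_u=-0.5$, $\tilde A=-0.35$ and $e(h,x)=0.45h$. Thus, $L_1=0.45$ and

$$
s(\tilde A)+L_1^2=-0.1475,
$$

so (8) holds with $\gamma=-0.1$. However, (12) gives $\dot x_1=0.1x_1$, and the origin is unstable.

For any $b\ge1$ and $k>0$, the growth rate of $x_1$ is exactly $1-k=\tilde A+L_1$. Hence, the margin in case 1 of Corollary 1 is sharp for $\kappa=1$.

*2) Unrestricted Drift Error:* Take the inexact eigenfunctional $w=x_1+\sqrt2x_2$. By (12),

$$
\dot w=w-\sqrt2\pi^2x_2-u,
$$

which is (4) with $b=-1$, $e_u=0$ and $e_x[x]=-\sqrt2\pi^2x_2$. The gain $k=-2$ gives $\tilde A=-1$. Since $e(h,x)$ does not depend on $h$, one has $L_1=0$. Therefore, both (8) and (10) hold for any $\gamma\in(-1,0)$. Inserting $u=2w$ in (12) yields

$$
\begin{bmatrix}\dot x_1\\ \dot x_2\end{bmatrix}
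=\begin{bmatrix}3&2\sqrt2\\-2\sqrt2&-3-\pi^2\end{bmatrix}
\begin{bmatrix}x_1\\ x_2\end{bmatrix}.
$$

The determinant is $-1-3\pi^2<0$, so there is a positive eigenvalue and the origin is unstable. Consequently, (11) cannot be omitted from Theorem 1.

## VI. Concluding Remarks

The constant $L_0$ in (11) has not been optimized. Verifying (10) and (11) from finitely many data would require error bounds for the computed eigenfunctionals that are proportional to $\|x\|$, which are not derived here. An extension to several spatial dimensions would need a substitute for the embedding $H^1\subset L_\infty$ in Lemma 2.
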